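\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{LOW-RANK MATRIX RECOVERY WITH UNKNOWN CORRESPONDENCE:\\
THE SHARP NOISE THRESHOLD OF THE NUCLEAR NORM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a low-rank matrix $M=[A,B]$ with $n$ rows from $[A,\tilde PB]+W$, where $\tilde P$ is an unknown permutation and $W$ is Gaussian noise of level $\sigma$. Tang, Chang, Ye and Zha proposed to minimize the nuclear norm over permutations. Their error bound requires the two blocks to have nearly equal singular values and left singular vectors, and it is informative only for $\sigma=O(\|M\|_*/n^5)$. We find the noise level at which this estimator breaks down. For proportional dimensions, rank $o(\sqrt{n\log n})$, and a generic column space of which the blocks share many more than $\log n$ directions, it is
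\[
\sigma_*=\frac{\|A\|_*+\|B\|_*-\|M\|_*}{\kappa\,n\sqrt{\log n}},
\]
with an explicit constant $\kappa$. Below $\sigma_*$ almost every row is matched correctly, and above it almost none is. For well-conditioned blocks with a common random column space, recovery is exact up to $\sigma_*$. We also find the critical exponent for Gaussian factors of fixed rank $r\ge3$, and prove a non-asymptotic bound for all dimensions that needs no closeness of singular values.
\end{abstract}

\section{Introduction}

When two sources describe the same $n$ individuals without a common identifier, their records have to be matched before they can be analyzed together. If the joint data matrix has low rank, a wrong matching tends to raise the rank, and this can reveal the right one.

Let $M=[A,B]\in\R^{n\times m}$ have rank $r$, with $A\in\R^{n\times m_A}$ and $B\in\R^{n\times m_B}$. In Matrix Recovery with Unknown Correspondence (\textbf{MRUC}), introduced by Tang et al.\ \cite{tang}, one observes
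\[
M_o=[A_o,B_o]=[A,\tilde PB]+W,\qquad W(i,j)\ \text{i.i.d.}\ \mathcal N(0,\sigma^2),
\]
where $\tilde P$ is an unknown member of the set $\Pc_n$ of permutation matrices. Their estimator is
\begin{equation}\label{p:nuc}
P^*\in\operatorname*{arg\,min}_{P\in\Pc_n}\|[A_o,PB_o]\|_* .
\end{equation}
Its error $d_H$ is the number of rows moved by $P^*\tilde P$. We ask how much noise \eqref{p:nuc} tolerates.

\textbf{Relationship to the bound of Tang et al.}
Theorem 1 of \cite{tang} (we refer throughout to the arXiv version) makes three assumptions. The singular values of $A$ and $B$ agree within $\epsilon_1$. Their first $T=\min\{\operatorname{rank}A,\operatorname{rank}B\}$ left singular vectors agree within $\epsilon_2$. The entries of each of these vectors are pairwise at least $\epsilon_3$ apart. With $D=\|A\|_*+\|B\|_*$ and $L=\max\{n,m\}$, its bound on $d_H$ is of order
\begin{equation}\label{p:old}
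\epsilon_3^{-2}\Big(\epsilon_1r/D+\sqrt T\epsilon_2+\sqrt{L\sigma/D}\Big).
\end{equation}
A unit vector has $\epsilon_3^2\le12/(n^3-n)$. So \eqref{p:old} is below $n$ only if $\sigma=O(D/n^5)$, and below $1$ only if $\sigma=O(D/n^7)$.

That theorem also needs an additional identifiability condition. Let $u$ be the unit vector with $u(i)\propto i-(n+1)/2$, and let $J$ reverse the rows, so that $Ju=-u$. The instances $(A,B,\tilde P)=(u,u,I)$ and $(u,-u,J)$ satisfy the three assumptions with $\epsilon_1=\epsilon_2=0$. They produce the same data, although \eqref{p:old} tends to zero with $\sigma$. Our hypotheses exclude such examples, and our proofs use no result of \cite{tang}.

\textbf{Related works.}
We know of no other analysis of \eqref{p:nuc}. Yao et al.\ \cite{yao} prove generic identifiability for noiseless rank minimization. Other estimators have been analyzed for regression with permuted data \cite{pwc,ws}, for low-rank datasets in a common feature space \cite{chen}, and for Gaussian point clouds related by an unknown rotation \cite{wwxy}. Wang and Hu \cite{wh} recently found information-theoretic thresholds for Gaussian databases with unknown covariance, in dimension up to order $\sqrt{n\log n}$. These results do not describe the minimizer of the nuclear norm.

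Our proofs borrow three known ideas. The first is the comparison of maxima of Gaussian functionals by interpolation and Stein kernels \cite{chat,npv,koike}. The second is the link between spectral statistics, Chebyshev polynomials and sums over cycles \cite{cd,kms,kargin,bm}. The third is the first-order optimality of the greedy algorithm for Gaussian random assignment \cite{ms,lt}.

\textbf{Contributions of this work.}
The main result, Theorem \ref{thm:sharp}, is an all-or-nothing threshold for \eqref{p:nuc} with its exact constant. It holds for deterministic matrices under one condition on the column space, and uses none of the three assumptions above. Theorem \ref{thm:exact} gives exact recovery up to the same threshold for well-conditioned blocks with a common random column space. There $\sigma_*\asymp D/(n\sqrt{\log n})$, which exceeds the exact-recovery range of \eqref{p:old} by a factor of order at least $n^6/\sqrt{\log n}$. Theorem \ref{thm:fixed} treats fixed rank. Theorem \ref{thm:finite} is a non-asymptotic replacement for \eqref{p:old} with no $\epsilon_1$ term and a quadratic dependence on $\epsilon_2$ and $\sigma$.

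\textbf{Outline.}
Section \ref{sec:finite} contains the non-asymptotic bound and Section \ref{sec:sharp} the thresholds. Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app}.

\textbf{Notations.}
We write $X(i)$ for the $i$th row of $X$, $s_1(X)\ge s_2(X)\ge\cdots$ for its singular values padded with zeros, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ for its operator, Frobenius and nuclear norms. For $X=[X_A,X_B]$ we put $X_P=[X_A,PX_B]$. The number of rows moved by $P$ is $H(P)$, and $q(P)=1-H(P)/n$. We assume $n\ge2$. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. Statements about $d_H$ hold for all minimizers of \eqref{p:nuc} simultaneously.

\section{Matrix Recovery via the Nuclear Norm}\label{sec:finite}

\textbf{How much does a permutation raise the nuclear norm?}
We first answer this for blocks that order their principal directions in the same way.

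\begin{definition}
A nonzero matrix $M^0=[A^0,B^0]$ is aligned if $A^0A^{0\top}=\sum_ix_iu_iu_i^\top$ and $B^0B^{0\top}=\sum_iy_iu_iu_i^\top$ for one orthonormal basis $u_1,\dots,u_n$ and two non-increasing sequences $(x_i)$, $(y_i)$.
\end{definition}

\begin{proposition}\label{prop:growth}
Let $M^0$ be aligned, of rank $r_0$, and let $P\in\Pc_n$. Then
\begin{equation}\label{p:growth}
\|M^0_P\|_*-\|M^0\|_*\ge\frac12\sum_{i>r_0}s_i(M^0_P).
\end{equation}
If the entries of $u_1$ are non-negative and pairwise at least $\epsilon_3$ apart, then also
\begin{equation}\label{p:lambda}
\|M^0_P\|_*-\|M^0\|_*\ge\lambda H(P),\qquad
\lambda=\frac{(x_1-x_2)(y_1-y_2)\epsilon_3^2}{16\|M^0\|^3}.
\end{equation}
\end{proposition}

\textbf{A non-asymptotic error bound.}
For an arbitrary $M$ and an aligned $M^0$ of rank $r_0$, define
\[
\eta=\|A-A^0\|_*+\|B-B^0\|_*,\qquad
\delta=\min_{P\ne I}\frac1{\sqrt{H(P)}}\sum_{i>r_0}s_i(M^0_P).
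\]
The margin $\delta$ is positive exactly when $I$ is the only minimizer of $\operatorname{rank}(M^0_P)$. Under the second assumption of \cite{tang} alone, one can take $r_0\le r$ and $\eta\le\epsilon_2D$: replace the left singular vectors of the block of smaller rank by those of the other block.

\begin{theorem}\label{thm:finite}
Let $\ell=\min\{n,m_B\}$ and $\mathcal E=2\eta+17\sigma r_0\sqrt L$. With probability at least $1-2n^{-2}-e^{-L/2}$, the following hold.
\begin{enumerate}
\item[(a)] If $\delta>16\sigma\sqrt{\ell\log n}$, then $d_H\le16\,\mathcal E^2/\delta^2$.
\item[(b)] If $u_1$ is as in \eqref{p:lambda} and $\lambda>8\sigma\sqrt{\log n}$, then $d_H\le2\,\mathcal E/\lambda$.
\end{enumerate}
\end{theorem}

\textbf{Remark 1.}
Part (b) uses the separation $\epsilon_3$ of a single vector, together with a sign condition and a spectral gap. To compare (a) with \eqref{p:old}, take blocks of rank one with $u_1$ as in \eqref{p:lambda}. Then
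$s_1(M^0_P)^2s_2(M^0_P)^2=x_1y_1(1-\langle u_1,Pu_1\rangle^2)\ge x_1y_1H(P)\epsilon_3^2/2$,
so $\delta\ge\epsilon_3\min\{\|A\|,\|B\|\}/2$. For blocks of comparable norm and $\sigma\le cD\epsilon_3/\sqrt{\ell\log n}$, with $c$ a small constant, this gives
\[
d_H=O\big(\epsilon_3^{-2}(\epsilon_2^2+L\sigma^2/D^2)\big).
\]
The term $\epsilon_2^2/\epsilon_3^2$ is optimal. Let $\sigma=0$, let the unit vector $A$ be a positive arithmetic progression with step $\epsilon_3$, and obtain $B$ by swapping $j$ disjoint adjacent pairs. Then $d_H=2j=\epsilon_2^2/\epsilon_3^2$.

\section{Noise Threshold}\label{sec:sharp}

In this section $\sigma>0$, and both $M$ and $\sigma$ may depend on $n$. The first assumption is in force throughout.

\begin{assumption}\label{asp:dim}
$m_A/n\to\gamma_A$ and $m_B/n\to\gamma_B$ with $\gamma_A,\gamma_B\in(0,\infty)$, and $r=o(\sqrt{n\log n})$.
\end{assumption}

\textbf{How much can a permutation gain from the noise?}
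Put $\gamma=\gamma_A+\gamma_B$, $\alpha=\gamma_A/\gamma$, $\beta=\gamma_B/\gamma$, and
\begin{equation}\label{p:kappa}
a_k=\frac2\pi\int_0^\pi\sqrt{1+\gamma+2\sqrt\gamma\cos\theta}\,\cos k\theta\,d\theta,
\qquad
\kappa^2=\sum_{k\ge2}ka_k^2(1-\alpha^k-\beta^k).
\end{equation}
We will see that $0<\kappa<\infty$. Let $N=\kappa n\sqrt{\log n}$.

\begin{proposition}\label{prop:noise}
Let $G\in\R^{n\times m}$ have i.i.d.\ standard Gaussian entries.
\begin{enumerate}
\item[(a)] W.h.p., $\|G\|_*-\|G_P\|_*\le(1-q(P)^2+o(1))N$ uniformly in $P\in\Pc_n$.
\item[(b)] Fix a partition of the rows into classes of sizes $n_1,n_2,\dots$. W.h.p.\ some $P$ that preserves every class has $\|G\|_*-\|G_P\|_*\ge\kappa\sum_jn_j\sqrt{\log n_j}-o(N)$.
\end{enumerate}
In particular, $\|G\|_*-\min_P\|G_P\|_*=(1+o(1))N$ w.h.p.
\end{proposition}

\textbf{How much does it lose on the signal?}
The loss is at most $\Gamma=D-\|M\|_*$, because $\|M_P\|_*\le D$. For a lower bound, let the columns of $U\in\R^{n\times r}$ be an orthonormal basis of the column space of $M$, and put
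\[
\zeta=\max_{P\in\Pc_n}\|U^\top PU-q(P)I_r\|_F .
\]

\begin{proposition}\label{prop:signal}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $M\ne0$ and every $P$,
\[
\|M_P\|_*-\|M\|_*\ge\big(1-(1+\varepsilon)q(P)^2\big)\Gamma-C_\varepsilon\zeta^2\|M\|.
\]
Moreover $\Gamma\ge\|A^\top B\|_F^2/(4\|M\|^3)$.
\end{proposition}

Our only structural assumption is that the error term is negligible.

\begin{assumption}\label{asp:gen}
$\Gamma>0$ and $\zeta^2\|M\|=o(\Gamma)$.
\end{assumption}

\begin{proposition}\label{prop:haar}
Let $M=UK$, where $K\in\R^{r\times m}$ is deterministic of rank $r$, and $U$ is uniformly distributed among the $n\times r$ matrices with orthonormal columns. Then $\zeta^2=O(\log n)$ w.h.p. Hence Assumption \ref{asp:gen} holds w.h.p.\ if $\|A^\top B\|_F^2/(\|M\|^4\log n)\to\infty$.
\end{proposition}

The ratio $\|A^\top B\|_F^2/\|M\|^4$ is an effective number of directions shared by the blocks. The condition allows different ranks, different singular values, and column spaces at a constant angle.

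\textbf{The threshold.}
The same factor $1-q(P)^2$ appears in Propositions \ref{prop:noise} and \ref{prop:signal}. As a result, the estimator passes directly from success to complete failure.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{asp:dim} and \ref{asp:gen} hold, fix $\varepsilon\in(0,1)$, and put
\[
\sigma_*=\frac{\|A\|_*+\|B\|_*-\|M\|_*}{\kappa\,n\sqrt{\log n}} .
\]
\begin{enumerate}
\item[(a)] If $\sigma\le(1-\varepsilon)\sigma_*$, then $d_H=o(n)$ w.h.p.
\item[(b)] If $\sigma\ge(1+\varepsilon)\sigma_*$, then $d_H=n-o(n)$ w.h.p.
\end{enumerate}
Even without Assumption \ref{asp:gen}, $\sigma\ge(1+\varepsilon)\sigma_*$ implies $d_H>0$ w.h.p.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $M=UK$ be as in Proposition \ref{prop:haar}. Suppose that Assumption \ref{asp:dim} holds, $r/\log n\to\infty$, and $\|M\|=O(\min\{s_r(A),s_r(B)\})$. If $\sigma\le(1-\varepsilon)\sigma_*$ for a fixed $\varepsilon>0$, then $d_H=0$ w.h.p.
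\end{theorem}

\textbf{Gaussian factors.}
The simulations in \cite{tang} use the signal $M=RE$, where $R\in\R^{n\times r}$ and $E\in\R^{r\times m}$ have independent standard Gaussian entries.

\begin{corollary}\label{cor}
Let $M=RE$, let Assumption \ref{asp:dim} hold, and let $r/\log n\to\infty$. Put
\[
\bar\sigma=\frac{\sqrt{\gamma_A}+\sqrt{\gamma_B}-\sqrt\gamma}{\kappa}\cdot\frac r{\sqrt{\log n}} .
\]
For fixed $\varepsilon>0$, w.h.p.\ $d_H=0$ if $\sigma\le(1-\varepsilon)\bar\sigma$, and $d_H=n-o(n)$ if $\sigma\ge(1+\varepsilon)\bar\sigma$.
\end{corollary}

For $m_A=m_B=n/2$ we have $|a_k|=8/(\pi(4k^2-1))$, so $\kappa\approx0.237$ and $\bar\sigma\approx1.75\,r/\sqrt{\log n}$. At fixed rank the threshold is polynomially smaller, because nearly equal rows can be exchanged at little cost. So Assumption \ref{asp:gen} cannot be dropped from Theorem \ref{thm:sharp}(a).

\begin{theorem}\label{thm:fixed}
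Let $M=RE$ with fixed $r\ge3$, let Assumption \ref{asp:dim} hold, and fix $\varepsilon>0$. If $\sigma\le n^{-1/r-\varepsilon}$, then $d_H=o(n)$ w.h.p. If $\sigma\ge n^{-1/r+\varepsilon}$, then $d_H\ge cn$ w.h.p.\ for a constant $c>0$.
\end{theorem}

\textbf{Remark 2.}
The level $\sigma_*$ is a limit of the estimator \eqref{p:nuc}, and other estimators can pass it. In Corollary \ref{cor}, take any $\sigma=o(\sqrt n)$. The noise then changes $A_o^\top PB_o$ by $o(n^2)$ in operator norm, uniformly in $P$. By Proposition \ref{prop:haar}, the $r$ largest singular values of this matrix sum to $(q(P\tilde P)+o(1))\,rn\sqrt{m_Am_B}$. Maximizing that sum therefore gives $o(n)$ errors.

\section{Conclusion}\label{sec:conc}

We have determined when nuclear norm minimization recovers an unknown correspondence. A search over all permutations lowers the nuclear norm of the noise by about $\kappa\sigma n\sqrt{\log n}$, and under Assumptions \ref{asp:dim} and \ref{asp:gen} the estimator fails once this exceeds $\Gamma$.

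The results concern global minimizers with fully observed data, and give no efficient algorithm for finding them. We have not determined the sharp constant for $r=O(\log n)$ or for non-proportional dimensions. Missing entries and more than two blocks also remain open.

\appendix
\section{Appendix}\label{app}

\subsection{Preliminaries}

The law of the noise is invariant under permuting the rows of its second block. So we may assume $\tilde P=I$ and $M_o=M+\sigma G$ with $G$ standard Gaussian. We write
\[
F(P)=\|M_P+\sigma G_P\|_*,\qquad\text{so that}\qquad F(P^*)\le F(I),\quad d_H=H(P^*).
\]
We use the following standard results.
\begin{itemize}
\item Mirsky's inequality $\sum_i|s_i(X)-s_i(Y)|^p\le\sum_is_i(X-Y)^p$ for $p=1,2$, and Ky Fan's inequality that the sum of the $j$ largest eigenvalues is subadditive on symmetric matrices \cite{bhatia}.
\item A $b$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $b^2$. For a uniform $n\times r$ matrix with orthonormal columns, $r<n$, the proxy is $Cb^2/n$. We also use the Gaussian Poincar\'e inequality, the Sudakov--Fernique inequality, and the usual bounds on extreme singular values of Gaussian matrices \cite{blm,ver}. In particular $\|G\|\le3\sqrt L$ with probability at least $1-e^{-L/2}$.
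\item Under Assumption \ref{asp:dim}, the expectation of the measure $n^{-1}\sum_{i\le\min\{n,m\}}\delta_{s_i(G)/\sqrt n}$ converges, with all moments, to an atomless measure $\nu$ on $[0,1+\sqrt\gamma]$. This is the Marchenko--Pastur law.
\item Put $a_k(f)=\frac2\pi\int_0^\pi f(1+\gamma+2\sqrt\gamma\cos\theta)\cos k\theta\,d\theta$. Under Assumption \ref{asp:dim}, every real polynomial $f$ satisfies
\begin{equation}\label{p:var}
\Var\tr f(GG^\top/n)\to\frac12\sum_{k\ge1}k\,a_k(f)^2 .
\end{equation}
This is the variance formula for real Wishart matrices \cite{jonsson,bs}, written in the Chebyshev basis as in \cite{cd}.
\end{itemize}

Since $\|G_P\|\le\sqrt2\|G\|$, Mirsky's inequality for the pair $Y,-\sigma G_P$ gives the following. If $\|G\|\le3\sqrt L$, then for every $P$ and every $Y$ of rank at most $p$,
\begin{equation}\label{p:split}
0\le\|Y\|_*+\sigma\|G_P\|_*-\|Y+\sigma G_P\|_*\le2p\sigma\|G_P\|\le8.5\,p\sigma\sqrt L .
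\end{equation}
From $\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s$ we get
\begin{equation}\label{p:logdet}
\|X\|_*=\frac1\pi\int_0^\infty\log\det(I+t^{-2}X^\top X)\,dt .
\end{equation}
At a matrix $X$ of full rank, the gradient of the nuclear norm is the polar factor $\pol(X)$, obtained by replacing every singular value by $1$.

\begin{lemma}\label{lm:local}
For each $P\ne I$, fix an orthonormal coordinate system on $\R^{n\times m}$ and call some of the coordinates free. Let $Y_P(G)$ be $2\sqrt{p_P}$-Lipschitz in the free coordinates, and let $\E_P$ average over them. With probability at least $1-2n^{-2}$, all $P\ne I$ satisfy
\[
Y_P\ge\E_PY_P-4\sqrt{p_PH(P)\log n}.
\]
\end{lemma}
\begin{proof}
By Gaussian concentration a given $P$ fails with probability at most $n^{-2H(P)}$. At most $n^k$ permutations have $H(P)=k$, and $\sum_{k\ge2}n^{-k}\le2n^{-2}$.
\end{proof}

\subsection{Proof for the Non-asymptotic Bound}

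\begin{proof}[Proof of Proposition \ref{prop:growth}]
Let $c_i=s_i(M^0)=\sqrt{x_i+y_i}$, $\mu_i=s_i(M^0_P)$ and $d_j=\sum_{i\le j}(c_i^2-\mu_i^2)$. Ky Fan's inequality gives $d_j\ge0$. The two matrices have the same Frobenius norm, so $d_{r_0}=\sum_{i>r_0}\mu_i^2$. One block has rank $r_0$, so $\mu_{r_0}>0$. Summation by parts with the non-decreasing weights $1/\mu_i$ gives
\[
\sum_{i\le r_0}(c_i-\mu_i)\le\sum_{i\le r_0}\frac{c_i^2-\mu_i^2}{2\mu_i}\le\frac{d_{r_0}}{2\mu_{r_0}}\le\frac12\sum_{i>r_0}\mu_i ,
\]
which is \eqref{p:growth}.

For \eqref{p:lambda} we may assume $P\ne I$ and $\lambda>0$. Put $g=x_1-x_2$, $h=y_1-y_2$ and $z=\langle u_1,Pu_1\rangle\ge0$. Then $1-z^2\ge1-z\ge H(P)\epsilon_3^2/2$. We have
\[
M^0_PM^{0\top}_P\preceq(x_2+y_2)I+gu_1u_1^\top+h(Pu_1)(Pu_1)^\top .
\]
The last two terms together have two nonzero eigenvalues, with sum $g+h$ and product $gh(1-z^2)$. Hence $d_1\ge gh(1-z^2)/(g+h)>0$, and so $c_2+\mu_2>0$. Put $w_i=1/(c_i+\mu_i)$ for $i\le p$, where $p$ is the last index with $c_p+\mu_p>0$. Since $d_p=0$,
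\[
\sum_i(\mu_i-c_i)=\sum_{j<p}(w_{j+1}-w_j)d_j\ge(w_2-w_1)d_1 .
\]
Finally $w_2-w_1\ge(c_1-c_2)/(4c_1^2)\ge(g+h)/(8c_1^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Apply Lemma \ref{lm:local} to $Y_P=\|G_P\|_*-\|G\|_*$, with the moved rows of $G_B$ as the free coordinates. These rows are exchangeable, so $\E_PY_P=0$. A change in them has rank at most $p_P=\min\{H(P),\ell\}$, so its nuclear norm is at most $\sqrt{p_P}$ times its Frobenius norm. This gives the Lipschitz condition.

Replacing $M$ by $M^0$ changes each $F(P)$ by at most $\eta$. By \eqref{p:split} with $p=2r_0$, with the stated probability all $P$ satisfy
\begin{equation}\label{p:basic}
F(P)-F(I)\ge\|M^0_P\|_*-\|M^0\|_*-4\sigma\sqrt{\min\{H(P),\ell\}H(P)\log n}-\mathcal E .
\end{equation}
Take $P=P^*$ and use Proposition \ref{prop:growth}. In case (a) we get $\frac14\delta\sqrt{d_H}\le\mathcal E$. In case (b) we get $\frac12\lambda d_H\le\mathcal E$.
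\end{proof}

\subsection{Proof for the Noise Term}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Put $\Xc_P=\E\|G\|_*-\|G_P\|_*$, a centered $\sqrt n$-Lipschitz function of $G$. Color $k$ cyclically ordered sites independently, with color $A$ with probability $\alpha$ and color $B$ otherwise. Let $J_k$ count the $A$-sites followed by a $B$-site. With $0^0=1$, define the non-increasing function
\[
\phi(q)=\sum_{k\ge1}ka_k^2\,\E\big(1-q^{2J_k}\big),\qquad0\le q\le1 .
\]
We need three lemmas, which are proved afterwards.

\begin{lemma}\label{lm:cov}
Uniformly in $P,Q\in\Pc_n$, we have $\E(\Xc_P-\Xc_Q)^2=n\phi(q(PQ^\top))+o(n)$.
\end{lemma}

\begin{lemma}\label{lm:phi}
We have $0<\kappa<\infty$ and $\kappa^2(1-q)\le\phi(q)\le\kappa^2(1-q^2)(1+q)$.
\end{lemma}

\begin{lemma}\label{lm:gauss}
Let $\Yc$ be a centered Gaussian vector with the same covariance as $\Xc$. Uniformly over nonempty $\mathcal T\subseteq\Pc_n$, we have $\E\max_{\mathcal T}\Xc=\E\max_{\mathcal T}\Yc+o(N)$.
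\end{lemma}

For (a), let $S$ be a set of $(1-q)n$ rows, and let $\mathcal T_S$ consist of the permutations that fix all other rows. Any $P,Q\in\mathcal T_S$ have $q(PQ^\top)\ge q$, so $\E(\Yc_P-\Yc_Q)^2\le n\phi(q)+o(n)$. Apply the Sudakov--Fernique inequality, comparing with independent Gaussians of half this variance. Since $\log|\mathcal T_S|\le(1-q)n\log n$,
\[
\E\max_{\mathcal T_S}\Xc\le\sqrt{(1-q)\phi(q)}\;n\sqrt{\log n}+o(N)\le(1-q^2+o(1))N
\]
uniformly in $S$. Each of these $2^n$ maxima exceeds its mean by $2n$ with probability at most $e^{-2n}$. Also $|\Xc_I|\le n$ w.h.p. A union bound proves (a), by taking for $S$ the rows moved by $P$.

For (b), let $\mathcal T$ be the group that preserves the classes. Put $\Yc'_P=\kappa\langle P,G'\rangle/\sqrt2$, with $G'$ a standard Gaussian $n\times n$ matrix. Then
\[
\E(\Yc'_P-\Yc'_Q)^2=\kappa^2n(1-q(PQ^\top))\le\E(\Yc_P-\Yc_Q)^2+o(n).
\]
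Adding independent Gaussians of variance $o(n)$ to the $\Yc_P$ absorbs the error and changes the expected maximum by $o(N)$. So the Sudakov--Fernique inequality gives $\E\max_{\mathcal T}\Xc\ge\E\max_{\mathcal T}\Yc'-o(N)$. In a class of size $n_j$, assign the rows one at a time to their best unused column of $G'$ in that class. The expected total is at least
\[
\sum_{i\le n_j}\big(\sqrt{2\log i}-O(1)\big)=n_j\sqrt{2\log n_j}-O(n_j).
\]
Summing over the classes and using concentration as before proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cov}]
Since $G_Q$ has the law of $G$, we may take $Q=I$. Regard the entries of $G$ as the edges of a complete bipartite graph. Put $\xi_1(G)=(nm)^{-1/2}(\|G\|_F^2-nm)$, and for $k\ge2$ put
\[
\xi_k(G)=(nm)^{-k/2}\sum G(i_1,j_1)G(i_2,j_1)G(i_2,j_2)\cdots G(i_k,j_k)G(i_1,j_k),
\]
summed over distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$. Each cycle of length $2k$ occurs $2k$ times, and $\Var\xi_k\to2k$ for all $k\ge1$. Both $\xi_k(G)$ and $\xi_k(G_P)$ lie in the Wiener chaos of order $2k$, so terms with different $k$ are orthogonal.

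\emph{Step 1: expansion of polynomial statistics.} We claim that for each polynomial $f$,
\begin{equation}\label{p:expand}
\tr f(GG^\top/n)-\E\tr f(GG^\top/n)-\frac12\sum_{k\ge1}a_k(f)\xi_k(G)\to0\quad\text{in }L^2 .
\end{equation}
By \eqref{p:var} and orthogonality, it suffices to show that $\Cov(\tr f(GG^\top/n),\xi_k)\to ka_k(f)$. For $k=1$ this follows by polarizing \eqref{p:var}.

Let $k\ge2$ and $f(x)=x^p$, and fix a cycle of length $2k$. Expand $\tr(GG^\top)^p$ over closed walks of length $2p$ that start at a row. A walk correlates with the monomial of the cycle only if it uses each cycle edge an odd number of times and each other edge an even number of times. It then has at most $p-k$ vertices off the cycle. Equality holds exactly when the cycle is traversed once and the other edges form trees attached to it, each edge being used twice. These walks give the leading order, and each contributes $1$.

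Mark the $p-k$ steps of such a walk that go along a tree edge toward the cycle. Every choice of $p-k$ of the $2p$ steps arises from exactly one unlabeled walk. Indeed, cyclic bracket matching pairs each marked step with a preceding unmarked one, and the $2k$ remaining steps form the cycle. Each marked step leaves its own tree vertex, which is a row at odd steps and a column at even steps. The cycle can be labeled in $2k$ ways. So the number of leading walks is asymptotic to $2k$ times the coefficient of $z^{p-k}$ in $(1+nz)^p(1+mz)^p$.

At $z=e^{i\theta}/\sqrt{nm}$ we have $(1+nz)(1+mz)/z=n+m+2\sqrt{nm}\cos\theta$. The coefficient is therefore $n^p(nm)^{-k/2}(a_k(f)/2+o(1))$. Summing over the $(1+o(1))(nm)^k$ terms of $\xi_k$ proves \eqref{p:expand}.

\emph{Step 2: the effect of $P$ on a cycle.} We claim that, uniformly in $P$,
\begin{equation}\label{p:cyc}
\E\,\xi_k(G)\xi_k(G_P)=2k\,\E\,q(P)^{2J_k}+o(1).
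\end{equation}
For $k=1$ this holds since $\xi_1(G_P)=\xi_1(G)$ and $J_1=0$. Let $k\ge2$. Passing to $G_P$ replaces each edge $(i,j)$ in the $B$ block by $(\pi(i),j)$, where $\pi$ is the permutation of $P$. So the left side of \eqref{p:cyc} is $2k+o(1)$ times the probability that a uniformly chosen cycle remains a cycle.

Call a row of the cycle mixed if it has one edge in each block. Outside an event of probability $O(k^2/n)$, we have $\pi(i_a)\ne i_b$ for all $a\ne b$. In that case a mixed row that is moved is left with degree one, while if all mixed rows are fixed the image is a cycle. The number of mixed rows is independent of the row labels and converges in law to $2J_k$. Given that it equals $2j$, all are fixed with probability $q(P)^{2j}+O(k^2/n)$. This proves \eqref{p:cyc}.

By \eqref{p:expand}, applied to $G$ and to $G_P$, and by \eqref{p:cyc},
\begin{equation}\label{p:polyinc}
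\E\big(\tr f(GG^\top/n)-\tr f(G_PG_P^\top/n)\big)^2=\sum_kk\,a_k(f)^2\,\E\big(1-q(P)^{2J_k}\big)+o(1)
\end{equation}
uniformly in $P$.

\emph{Step 3: the square root.} Choose odd polynomials $g_j$ that are uniformly bounded on $(0,1+\sqrt\gamma]$ and converge to $1$ pointwise there. Define polynomials $f_j$ by $f_j(x^2)=\int_0^xg_j$. The Poincar\'e inequality gives
\[
\Var\big(n^{-1/2}\|G\|_*-\tr f_j(GG^\top/n)\big)
\le\frac1n\E\sum_{i\le\min\{n,m\}}\big(1-g_j(s_i(G)/\sqrt n)\big)^2\to\int(1-g_j)^2d\nu .
\]
The limit tends to zero as $j\to\infty$, and the same bound holds for $G_P$. The same inequality and \eqref{p:var} give $\frac12\sum_kk\,a_k(f_j-f_l)^2\le\int(g_j-g_l)^2d\nu$. Moreover $f_j(x^2)\to x$ uniformly on the interval, so $a_k(f_j)\to a_k$. Hence $\sum_kk(a_k(f_j)-a_k)^2\to0$. Apply \eqref{p:polyinc} to $f_j$, and let $n\to\infty$ and then $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:phi}]
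Put $y=\min\{\gamma^{1/2},\gamma^{-1/2}\}$. Up to sign and a factor independent of $k$, $a_k$ is the integral of $\sqrt{(1-yz)(1-y/z)}\,z^{k-1}$ over the unit circle. Shrinking the contour to the cut $[0,y]$, and using continuity when $y=1$, gives
\[
|a_k|=\frac{2\max\{1,\sqrt\gamma\}}\pi\int_0^y\sqrt{(1-yt)(y-t)}\;t^{k-3/2}\,dt>0,\qquad k\ge1 .
\]
The square root, extended by zero to $(0,1)$, equals $(1-t)h(t)$, where
$h(t)=\big(y-(1-y)^2t/(1-t)^2\big)_+^{1/2}$ is non-increasing. Under the probability density proportional to $(1-t)t^{1/2}$, the functions $h(t)$ and $t^{k-2}$ have non-positive covariance for $k\ge2$. Therefore
\[
\frac{|a_k|}{|a_2|}\le\frac{\int_0^1(1-t)t^{k-3/2}dt}{\int_0^1(1-t)t^{1/2}dt}=\frac{15}{4k^2-1},
\]
and in particular $0<\kappa<\infty$.

For an integer $J\ge1$ we have $1-q\le1-q^{2J}\le(1-q^2)(1+q(J-1))$. Since $\Pr(J_k\ge1)=1-\alpha^k-\beta^k$, it remains to show that $\sum_kka_k^2\,\E(J_k-1)_+\le\kappa^2$. The terms with $k\le3$ vanish. For $k\ge4$ we have $\E J_k=k\alpha\beta$ and $\Pr(J_k\ge1)\ge3\alpha\beta$, so $\E(J_k-1)_+\le(k-3)\alpha\beta$. By telescoping,
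\[
\sum_{k\ge4}\frac{k(k-3)}{(4k^2-1)^2}\le\sum_{k\ge4}\Big(\frac1{4(4k^2-1)}-\frac{2k}{(4k^2-1)^2}\Big)=\frac1{56}-\frac2{392}=\frac5{392}.
\]
The sum in question is thus at most $\frac{1125}{392}a_2^2\alpha\beta$. This is less than $4a_2^2\alpha\beta$, the term $k=2$ of $\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gauss}]
Let $G'$ be an independent copy of $G$, let $\E'$ average over it, and define
\[
\Lambda_{P,Q}=\int_0^1\E'\big\langle\nabla\Xc_P(G),\nabla\Xc_Q(tG+\sqrt{1-t^2}\,G')\big\rangle\,dt .
\]
The Gaussian covariance identity (see \cite{npv}) gives $\E[\Xc_Q\psi(\Xc)]=\sum_P\E[\partial_P\psi(\Xc)\Lambda_{P,Q}]$ for smooth Lipschitz $\psi$. In particular $\E\Lambda_{P,Q}=\Cov(\Xc_P,\Xc_Q)$. We first show that
\begin{equation}\label{p:theta}
\Theta:=\E\max_{P,Q}|\Lambda_{P,Q}-\E\Lambda_{P,Q}|=o(n).
\end{equation}

Up to sign and a permutation of entries, $\nabla\Xc_P(G)$ is $\pol(G_P)$. Fix $\varepsilon>0$, and let $\pol_\varepsilon(X)$ be the Euclidean projection of $X/(\varepsilon\sqrt n)$ onto the unit ball of the operator norm. This map is $1/(\varepsilon\sqrt n)$-Lipschitz. By Mirsky's inequality, so is
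\[
e(X)=\Big(\sum_{i\le\min\{n,m\}}\big(1-s_i(X)/(\varepsilon\sqrt n)\big)_+^2\Big)^{1/2},
\]
which equals $\|\pol(X)-\pol_\varepsilon(X)\|_F$ at full rank. Hence
\[
\E\max_Pe(G_P)\le\E e(G)+\frac{\sqrt{2\log n!}}{\varepsilon\sqrt n}\le\big(\nu([0,\varepsilon])^{1/2}+o(1)\big)\sqrt n .
\]
Define $\Lambda^\varepsilon$ with $\pol_\varepsilon$ in place of $\pol$. Both maps have Frobenius norm at most $\sqrt n$, so
\[
\E\max_{P,Q}|\Lambda_{P,Q}-\Lambda^\varepsilon_{P,Q}|\le\big(2\nu([0,\varepsilon])^{1/2}+o(1)\big)n .
\]
Each $\Lambda^\varepsilon_{P,Q}$ is a $(2/\varepsilon)$-Lipschitz function of $G$. Its expected maximal deviation over the $n!^2$ pairs is therefore $O(\sqrt{n\log n}/\varepsilon)$. Thus $\limsup\Theta/n\le4\nu([0,\varepsilon])^{1/2}$, and \eqref{p:theta} follows as $\varepsilon\to0$.

Now we interpolate as in \cite{chat,npv,koike}. Take $\Yc$ independent of $G$. For $b>0$ put $\Psi(x)=b^{-1}\log\sum_{P\in\mathcal T}e^{bx_P}$, so that $\sum_{P,Q}|\partial_P\partial_Q\Psi|\le2b$ and $0\le\Psi-\max_{\mathcal T}\le b^{-1}\log n!$. With $Z_t=\sqrt t\,\Xc+\sqrt{1-t}\,\Yc$, the covariance identity gives
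\[
\Big|\frac d{dt}\E\Psi(Z_t)\Big|=\frac12\Big|\sum_{P,Q}\E\big[\partial_P\partial_Q\Psi(Z_t)(\Lambda_{P,Q}-\E\Lambda_{P,Q})\big]\Big|\le b\Theta .
\]
So the expected maxima differ by at most $\inf_b(b\Theta+b^{-1}\log n!)=2\sqrt{\Theta\log n!}=o(N)$.
\end{proof}

\subsection{Proof for the Signal Term}

\begin{proof}[Proof of Proposition \ref{prop:signal}]
Put $A_t=A(A^\top A+t^2I)^{-1/2}$, define $B_t$ likewise, and let $C_P(t)=A_t^\top PB_t$. With $f(c)=-\log(1-c^2)$, formula \eqref{p:logdet} and the Schur complement give
\begin{equation}\label{p:cca}
D-\|M_P\|_*=\frac1\pi\int_0^\infty\sum_if\big(s_i(C_P(t))\big)\,dt .
\end{equation}
For $P=I$, the bounds $f(c)\ge c^2$ and $\|C_I(t)\|_F\ge\|A^\top B\|_F/(\|M\|^2+t^2)$ give the stated bound on $\Gamma$.

Next we remove the singularity of $f$ at $1$. Fix $i\le\min\{m_A,m_B\}$ and let $c(t)=s_i(C_P(t))$. This function is continuous, non-increasing, and tends to zero. The number $1-c(t)$ is the $i$th smallest min--max value of the quotient
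\[
\frac{\|Ax+PBy\|^2+t^2(\|x\|^2+\|y\|^2)}{\|Ax\|^2+\|By\|^2+t^2(\|x\|^2+\|y\|^2)} .
\]
Hence $1-c(t')\le(t'/t)^2(1-c(t))$ for $t\le t'$. For $0<\theta<1/2$ put $f_\theta(c)=f(\min\{c,1-\theta\})$. If $c$ ever exceeds $1-\theta$, choose $t_0$ with $c(t_0)=1/2$. Then $1-c(t)\ge t^2/(2t_0^2)$ for $t\le t_0$, and so
\[
\int_0^\infty(f-f_\theta)(c(t))\,dt\le t_0\int_0^{\sqrt{2\theta}}\log(2/v^2)\,dv,
\qquad
\int_0^\infty f_\theta(c(t))\,dt\ge t_0f(1/2).
\]
Write $\mathcal I(C)^2=\frac1\pi\int_0^\infty\sum_if_\theta(s_i(C(t)))\,dt$. We have shown that $D-\|M_P\|_*\le(1+\omega(\theta))\mathcal I(C_P)^2$, where $\omega$ is a universal function with $\omega(\theta)\to0$ as $\theta\to0$.

Let $q=q(P)$. The power series of $f$ gives $f(qc)\le q^2f(c)$, so $\mathcal I(qC_I)\le q\sqrt\Gamma$. Also
\[
\|C_P(t)-qC_I(t)\|_F=\|A_t^\top U(U^\top PU-qI)U^\top B_t\|_F\le\frac{\zeta\|M\|^2}{\|M\|^2+t^2}.
\]
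The function $\sqrt{f_\theta}$ is Lipschitz on $[0,1]$, say with constant $b_\theta$. The inequalities of Minkowski and Mirsky now give $\mathcal I(C_P)\le q\sqrt\Gamma+\frac12b_\theta\zeta\|M\|^{1/2}$. Choose $\theta$ small in terms of $\varepsilon$, square, and apply Young's inequality to the cross term.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:haar}]
We have $\E\,U^\top PU=n^{-1}(\tr P)I_r=q(P)I_r$. The map $U\mapsto U^\top PU$ is $2$-Lipschitz in the Frobenius norm. So each entry has variance $O(1/n)$, and $\E\|U^\top PU-q(P)I_r\|_F=O(r/\sqrt n)$. For a large constant $C$, this norm exceeds its mean by $C\sqrt{\log n}$ with probability at most $e^{-2n\log n}$. A union bound over $P$ gives the first claim. The second follows from the bound on $\Gamma$ in Proposition \ref{prop:signal}.
\end{proof}

\subsection{Proof for the Thresholds}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
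Since $r\sqrt L=o(N)$, inequality \eqref{p:split} shows that w.h.p., uniformly in $P$,
\begin{equation}\label{p:sum}
F(P)-F(I)=\big(\|M_P\|_*-\|M\|_*\big)-\sigma\big(\|G\|_*-\|G_P\|_*\big)+o(\sigma N).
\end{equation}
By Proposition \ref{prop:noise}(b) and $\|M_P\|_*\le D$,
\begin{equation}\label{p:up}
F(P^*)-F(I)\le\Gamma-\sigma N+o(\sigma N).
\end{equation}
The right side is negative if $\sigma N\ge(1+\varepsilon)\Gamma$, which proves the last assertion. Under Assumption \ref{asp:gen}, Propositions \ref{prop:noise}(a) and \ref{prop:signal} give, with $q=q(P^*)$,
\begin{equation}\label{p:low}
F(P^*)-F(I)\ge(1-q^2)(\Gamma-\sigma N)-o(\Gamma+\sigma N).
\end{equation}
If $\sigma N\le(1-\varepsilon)\Gamma$, then \eqref{p:low} and $F(P^*)\le F(I)$ force $1-q^2=o(1)$. If $\sigma N\ge(1+\varepsilon)\Gamma$, then \eqref{p:up} and \eqref{p:low} give $q^2(\sigma N-\Gamma)\le o(\sigma N)$, so $q=o(1)$.
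\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We need a lower bound on the effect of signal columns that may lie below the noise level. Put $\tau=\sigma\sqrt{11L}$.

\begin{lemma}\label{lm:gain}
Let $1\le p\le m$. Fix $X\in\R^{n\times p}$ and $Y,G''\in\R^{n\times(m-p)}$ with $\|G''\|\le3\sqrt L$. Let $\Pi$ be the orthogonal projector onto the column space of $Y$, and let $\Xi=(I-\Pi)X$. For a standard Gaussian $G'\in\R^{n\times p}$ and a universal constant $c>0$,
\[
\E\|[X+\sigma G',Y+\sigma G'']\|_*-\E\|[\sigma G',Y+\sigma G'']\|_*\ge\frac{c\,\|\Xi\|_F^2}{\tau+\|\Xi\|}.
\]
\end{lemma}

Put $s=\min\{s_r(A),s_r(B)\}$. Since $\|A^\top B\|_F^2\ge rs^4$, Proposition \ref{prop:haar} and Theorem \ref{thm:sharp} apply. They give $\rho_n\to0$ such that $d_H\le\rho_nn$ w.h.p. It remains to show that w.h.p.\ $F(P)>F(I)$ whenever $2\le k:=H(P)\le\rho_nn$. All estimates below are uniform over these $P$. Since $\Gamma=O(rs)$,
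\begin{equation}\label{p:small}
\sigma\sqrt{\log n}=O(rs/n),\qquad\tau=o(s).
\end{equation}

Let $S$ be the set of moved rows, and let $U_S$ consist of these rows of $U$. Let $V\in\R^{m\times r}$ be an orthonormal basis of the row space of $K$. W.h.p.,
\begin{equation}\label{p:rows}
\|U_S\|=o(1),\qquad\min_{i\ne j}\|U(i)-U(j)\|^2\ge\frac rn,\qquad
\max_i\max\big\{\|U(i)\|,\|(\pol(M_o)V)(i)\|\big\}\le2\sqrt{\frac rn}.
\end{equation}
For the first two bounds, write $U=R(R^\top R)^{-1/2}$ with $R$ Gaussian, whose singular values are $(1+o(1))\sqrt n$. Then take union bounds over the $e^{o(n)}$ sets $S$ and over the pairs $i\ne j$, using $r/\log n\to\infty$. For the third, both $U$ and $\pol(M_o)V$ are $n\times r$ contractions whose laws are invariant under left rotations. Each row norm is thus stochastically dominated by the length of the projection of a uniform unit vector onto $r$ dimensions. This length exceeds $2\sqrt{r/n}$ with probability $e^{-\Omega(r)}$.

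Put $\Delta=M_P-M=[0,(P-I)UK_B]$, $M'=M+\Delta VV^\top$ and $\Delta'=\Delta(I-VV^\top)$. Then $F(P)-F(I)=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\|M_P+\sigma G_P\|_*-\|M_P+\sigma G\|_*,\\
T_2&=\|M'+\Delta'+\sigma G\|_*-\|M'+\sigma G\|_*,\\
T_3&=\|M'+\sigma G\|_*-\|M+\sigma G\|_* .
\end{align*}
Conditionally on $U$, apply Lemma \ref{lm:local} to $T_1/\sigma$ as in the proof of Theorem \ref{thm:finite}. This gives $T_1\ge-4\sigma k\sqrt{\log n}$. The matrix $\Delta$ has only $k$ nonzero rows, so convexity and \eqref{p:rows} give
\[
T_3\ge\langle\pol(M_o)V,\Delta V\rangle\ge-8kr\|M\|/n .
\]

The row spaces of $\Delta'$ and $M'$ are orthogonal. After an orthogonal change of basis in $\R^m$ we therefore have $\Delta'=[X,0]$ and $M'=[0,Y]$, where $X$ has $p\le k$ columns. Apply Lemma \ref{lm:local} to $T_2/\sigma$, with the first $p$ columns of the noise free. On the event $\|G\|\le3\sqrt L$, Lemma \ref{lm:gain} bounds the conditional mean, and so
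\[
T_2\ge\frac{c\,\|\Xi\|_F^2}{\tau+\|\Xi\|}-4\sigma k\sqrt{\log n},\qquad\Xi=(I-\Pi)\Delta',
\]
where $\Pi$ projects onto the column space of $M'$.

We have $\|\Xi\|\le\|\Delta\|\le2\|U_S\|\|M\|=o(s)$. Each of the $k$ nonzero rows of $\Delta$ has the form $[0,zK_B]$ with $\|z\|^2\ge r/n$. Its squared distance from the row space of $K$ is
\[
\min_y\big(\|yK_A\|^2+\|(z-y)K_B\|^2\big)\ge s^2\|z\|^2/2 .
\]
Thus $\|\Delta'\|_F^2\ge krs^2/(2n)$. For a unit vector $v$ in the span of $V$ we have $\|M'v\|\ge s-o(s)$, while the restriction of $M'v$ to $S$ has norm $o(s)$. So $\Pi$ has norm $o(1)$ on vectors supported on $S$, such as the columns of $\Delta'$. Hence $\|\Xi\|_F^2\ge krs^2/(4n)$ for large $n$. Together with \eqref{p:small}, this gives
\[
F(P)-F(I)\ge\frac{krs}n\Big(\frac{cs}{4(\tau+\|\Xi\|)}-O(1)\Big)>0
\]
for large $n$, since $\tau+\|\Xi\|=o(s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gain}]
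After rotating the first $p$ columns, we may assume that the columns of $\Xi$ are orthogonal. We add the columns of $X$ to the noise one at a time. It suffices to show that adding a column $x$ with $d=\|(I-\Pi)x\|$ raises the expectation by at least $cd^2/(\tau+d)$.

Condition on the matrix $Z$ of all other columns, and put $\Omega_t=(ZZ^\top+t^2I)^{-1}$. By \eqref{p:logdet},
\[
\|[z,Z]\|_*=\|Z\|_*+\frac1\pi\int_0^\infty\log(1+z^\top\Omega_tz)\,dt .
\]
We use $\log(1+y)=\int_0^\infty(1-e^{-vy})e^{-v}\,dv/v$ and the Laplace transform of a Gaussian quadratic form. When the mean of $z\sim\mathcal N(0,\sigma^2I)$ is moved to $x$, the expectation of $\log(1+z^\top\Omega_tz)$ rises by
\begin{equation}\label{p:laplace}
\int_0^\infty\frac{e^{-v}}v\det(I+2v\sigma^2\Omega_t)^{-1/2}\Big(1-\exp\big(-v\,x^\top\Omega_t(I+2v\sigma^2\Omega_t)^{-1}x\big)\Big)dv\ge0 .
\end{equation}
This settles the case $d=0$.

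If $d>0$, the unit vector $e=(I-\Pi)x/d$ is orthogonal to $Y$ and to the other columns of $X$. So $\|Z^\top e\|^2\le\sigma^2(9L+\chi^2_{p-1})$, which is at most $\tau^2$ with probability at least $1/2$. On this event and for $t\ge\tau+d$, the Cauchy--Schwarz inequality gives
\[
x^\top\Omega_tx\ge\frac{(e^\top x)^2}{e^\top\Omega_t^{-1}e}\ge\frac{d^2}{2t^2}.
\]
Also $\sigma^2\tr\Omega_t\le\sigma^2n/\tau^2\le1/11$. For $v\le1$, the determinant factor in \eqref{p:laplace} is then at least $e^{-1/11}$, and the last factor is at least $1-\exp(-vd^2/(4t^2))$. So \eqref{p:laplace} is at least a universal constant times $d^2/t^2$. Integrating over $t\ge\tau+d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The matrix $U=R(R^\top R)^{-1/2}$ is uniform and independent of $K=(R^\top R)^{1/2}E$. W.h.p.\ the nonzero singular values of $A$, $B$ and $M$ are all $1+o(1)$ times $n\sqrt{\gamma_A}$, $n\sqrt{\gamma_B}$ and $n\sqrt\gamma$, respectively. So $\sigma_*=(1+o(1))\bar\sigma$. Condition on $K$ and apply Proposition \ref{prop:haar} and Theorems \ref{thm:sharp} and \ref{thm:exact}.
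\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We may assume $\varepsilon<1/r$. The matrix $M^0=R\,[\sqrt{m_A}\pol(E_A),\sqrt{m_B}\pol(E_B)]$ is aligned and has rank $r$. The singular values of $E_A$ and $E_B$ differ from $\sqrt{m_A}$ and $\sqrt{m_B}$ by amounts that are bounded in probability. So w.h.p.\ $\eta\le\sqrt n\log n$, which is $o(n^{1-1/r})$ because $r\ge3$. All estimates below hold w.h.p.

Let $\sigma\le n^{-1/r-\varepsilon}$. By \eqref{p:basic} and \eqref{p:growth}, $s_{r+1}(M^0_{P^*})=o(n^{1-1/r})$. Hence $e:=s_{r+1}([R,P^*R])=o(n^{1/2-1/r})$. Let $\Pi$ project onto the top $r$ left singular vectors of $[R,P^*R]$. Since $s_r(\Pi R)\ge\sqrt n/2$ and $\|R\|\le2\sqrt n$, there is an $r\times r$ matrix $Q$ with $\|Q\|\le4$ and $\Pi P^*R=\Pi RQ$. Then $\|P^*R-RQ\|\le5e$.

Round the entries of $Q$ to multiples of $1/n$. This leaves $n^{O(1)}$ possible matrices, and still $\|P^*R-RQ\|_F^2=o(n^{1-2/r})$. So for some deterministic $h_n\to0$, all but $o(n)$ rows of $P^*R-RQ$ have norm at most $h_nn^{-1/r}$. If $d_H\ge\rho n$ for a fixed $\rho>0$, we can therefore find $l=\lfloor\rho n/6\rfloor$ disjoint pairs $(i,j)$ of distinct indices with $\|R(j)-R(i)Q\|\le h_nn^{-1/r}$. For given $Q$ and given pairs, this has probability at most $(Ch_n^r/n)^l$. There are at most $2^nn^l$ sets of pairs, and $n^{O(1)}2^n(Ch_n^r)^l\to0$. Thus $d_H=o(n)$.

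Now let $\sigma\ge n^{-1/r+\varepsilon}$. All rows of $R$ lie in $[-\log n,\log n]^r$. Cover this set by at most $n^{1-\varepsilon}$ disjoint cubes of side $h=n^{-1/r+\varepsilon/2}$, and group the rows by cube. All but $o(n)$ rows lie in classes of size at least $n^{\varepsilon/2}$. By Proposition \ref{prop:noise}(b), applied conditionally on $R$, some $P$ that preserves the classes has $\|G\|_*-\|G_P\|_*\ge(\sqrt{\varepsilon/2}-o(1))N$. For this $P$,
\[
\|M_P-M\|_*\le\|(P-I)R\|_F\|E\|_F=O(nh)=o(\sigma N).
\]
So \eqref{p:sum} gives $F(P^*)-F(I)\le-(\sqrt{\varepsilon/2}-o(1))\sigma N$. On the other hand, \eqref{p:basic} and \eqref{p:growth} give $F(P^*)-F(I)\ge-4\sigma d_H\sqrt{\log n}-o(\sigma N)$. Hence $d_H\ge(\kappa\sqrt{\varepsilon/32}-o(1))n$.
\end{proof}

\end{document}
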